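# Optimal Scaling for the Proximal Langevin Algorithm without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Metropolis-adjusted Langevin algorithm (proximal MALA) was designed for non-differentiable targets. For targets $d\pi\propto e^{-\Psi}d\pi_0$, with $\pi_0$ Gaussian on a Hilbert space, Pillai (2024) proved a diffusion limit at step size $\ell N^{-1/3}$, with optimal acceptance probability $0.574$. That theorem needs $\Psi$ to be convex with a bounded second derivative. We show that the smoothness and growth assumptions can be removed altogether. The result holds for every lower semicontinuous convex $\Psi$ for which $\pi$ is defined, including potentials that equal $+\infty$ off a constraint set with empty interior. A non-convex, possibly discontinuous term may be added. We treat both Pillai's proposal and Pereyra's original one, all step sizes in $(0,1]$, and warm starts. We also prove that $\mathcal O(N^{1/3})$ steps suffice for mixing in total variation from any warm start, and that no such step size improves this order.

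**Keywords:** Markov chain Monte Carlo, proximal operators, scaling limit, Dirichlet forms, convex constraints, mixing time.

## 1 Introduction

Let $\pi^N\propto e^{-U}$ be a density on $\mathbb R^N$. One Euler step of the Langevin diffusion $dX=-\nabla U(X)\,dt+\sqrt2\,dW$ gives the proposal
$$y=x-\delta\nabla U(x)+\sqrt{2\delta}\,\xi,\qquad \xi\sim \mathrm N(0,I_N).$$
Adding a Metropolis–Hastings correction gives MALA. Optimal scaling theory chooses $\delta$ by studying the chain $\{x^{k,N}\}$ as $N\to\infty$. The object of study is the interpolant
$$z^N(t)=(N^{1/3}t-k)\,x^{k+1,N}+(k+1-N^{1/3}t)\,x^{k,N},\qquad k\le N^{1/3}t<k+1. \tag{1}$$
For smooth product targets and $\delta=\ell N^{-1/3}$, Roberts and Rosenthal (1998) showed that a coordinate of $z^N$ converges to a Langevin diffusion run at a speed $h(\ell)$. This speed is largest when the acceptance probability is $0.574$. Pillai, Stuart and Thiéry (2012) obtained the same conclusion for discretizations of the non-product measures
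$$\frac{d\pi}{d\pi_0}(x)\propto e^{-\Psi(x)},\qquad \pi_0=\mathrm N(0,\mathcal C), \tag{2}$$
when $\Psi$ has a bounded second derivative.

### 1.1 Proximal MALA algorithm

Given a norm, let $\mathrm{Prox}^\lambda_U(x)$ minimize $U(y)+\|y-x\|^2/(2\lambda)$ over $y$. Pereyra (2016) proposed
$$y=x+\frac\delta\lambda\big(\mathrm{Prox}_U^\lambda(x)-x\big)+\sqrt{2\delta}\,\xi, \tag{3}$$
with $\lambda=\delta$ as the default. This makes sense when $U$ has kinks or infinite values. Pillai (2024) introduced a version for the targets (2) in which the proximal step is applied only to $\Psi$.

### 1.2 Motivation

The known $N^{-1/3}$ limits for these algorithms concern smooth targets. The main theorem of Pillai (2024) assumes that $\Psi$ is convex, with quadratic growth and a bounded second derivative. That paper singles out the non-differentiable case as the one of most interest. Crucinio, Durmus, Jiménez and Roberts (2025) treat products with $C^8$ potentials. The recent analyses of implicit proposals by Dobson, Sanz-Serna and Zygalakis (2026) and Dobson et al. (2026) also concern smooth products.

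Results for non-smooth targets use smaller steps. For the product of Laplace densities, Crucinio et al. show that the correct scale is $N^{-2/3}$. Vogrinc and Kendall (2021) find other anomalous scalings for rough products. Liu and Tong (2026) bound the spectral gap of MALA for smooth-plus-Lipschitz potentials, under a step size restriction stronger than the one needed in the smooth case.

This suggests that non-smoothness always costs a power of $N$. We show that for the measures (2) it affects neither the exponent nor the limiting speed.

### 1.3 Main Results

Let $\Psi$ be any lower semicontinuous convex function with $\pi_0(\Psi<\infty)>0$. More general potentials are allowed in Assumptions 3.

1. If $N^{1/3}\delta\to\ell\in[0,\infty]$, then $z^N$ converges to the Langevin diffusion of $\pi$ run at an explicit speed $h(\ell)$ that does not depend on $\Psi$ (Theorem 5). The speed vanishes at $\ell=0$ and $\ell=\infty$, and is maximal at acceptance probability $0.574$.
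2. For $0<\ell<\infty$, the chain mixes in total variation in $\mathcal O(N^{1/3})$ steps from every warm start. No step size in $(0,1]$ achieves a smaller order (Theorem 6).

### 1.4 High-level explanation behind the optimal scaling

The earlier proof compares the proximal step with a gradient step, up to an error $\mathcal O(\delta^2)$. Here there is no gradient to compare with. However, lower semicontinuity alone forces the displacement caused by $\Psi$ to be $o(\sqrt\delta)$. This is small compared with the noise, so the acceptance probability is asymptotically that of the Gaussian target.

The drift has size $\delta$ per step and cannot be read from such a crude estimate. We recover it from reversibility, which lets us identify the limit from the invariant measure and the mean square jumps. The main difficulty is that a set of vanishing probability could still be a barrier that the chain fails to cross. Convexity excludes this.

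### 1.5 Infinite Dimensional Diffusions

We define the limit through its Dirichlet form, which is the usual weak formulation of a diffusion with singular drift and reflection. We use convergence of forms in the sense of Mosco (1994). Zanella, Bédard and Kendall (2017) brought this method to optimal scaling, for random walk Metropolis on products, and Ning (2022) applied it to Gibbs measures.

We also borrow the forward–backward martingale decomposition of Lyons and Zheng (1988), the smoothing estimate of Klartag and Putterman (2021, inequality (28)), and the notion of a weak Poincaré inequality (Röckner and Wang, 2001). The auxiliary Lemma 11 is related to Hino's (2011) density theorem for convex sets that are open in the Cameron–Martin directions.

### 1.6 Notation

The constants $K,c>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $N$ or $\delta$. Throughout, $\delta=\delta_N\in(0,1]$. The *critical regime* means $N^{1/3}\delta\to\ell\in(0,\infty)$.

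For a measure $J$ on pairs $(u,y)$, we write $J^\top$ for its image under $(u,y)\mapsto(y,u)$. The measure $J\wedge J'$ has the smaller of the two densities, and $\|J-J'\|_1$ is the $L^1$ distance between densities. The standard Gaussian measure on $\mathbb R^n$ and its density are both written $\gamma_n$. The standard normal distribution function is $\Phi$.

## 2 A Simple Example: Product of Gaussians

The Gaussian target serves as a reference in all later proofs. Fix $\theta\ge0$. For the target $\gamma_n$ and $\lambda=\theta\delta$, the proposal (3) is
$$y=au+\sqrt{2\delta}\,\xi,\qquad a=1-\frac{\delta}{1+\theta\delta},$$
and $\theta=0$ corresponds to MALA. Let $J_0^n$ be the law of $(u,y)$ when $u\sim\gamma_n$, and put $m_0^n=J_0^n\wedge(J_0^n)^\top$. A direct computation gives $(J_0^n)^\top=e^QJ_0^n$, where
$$Q=-\frac\kappa2\big(|y|^2-|u|^2\big),\qquad \kappa=1-\frac{1-a^2}{2\delta}=\frac{\theta\delta}{1+\theta\delta}+\frac{\delta}{2(1+\theta\delta)^2}.$$
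Thus $\kappa\asymp\delta$, and $\kappa/\delta\to\theta+\frac12$ as $\delta\to0$. Let $\alpha_0^n(u)=\mathbb E[1\wedge e^Q\mid u]$, and define
$$\sigma^2=\tfrac12(1+2\theta)^2\ell^3,\qquad \alpha=\alpha(\ell)=2\Phi(-\sigma/2),\qquad h(\ell)=\ell\,\alpha(\ell), \tag{4}$$
with $h(0)=h(\infty)=0$. Part (ii) below is the familiar Gaussian calculation; compare Pillai (2024) and Crucinio et al. (2025).

**Lemma 1.** (i) *For all $\delta\in(0,1]$, $J_0^N(|y|\le|u|)\le e^{-cN\delta^3}$.*

*In the critical regime, for each fixed $M\ge0$:*

(ii) $\int|\alpha_0^{N-M}-\alpha|\,d\gamma_{N-M}\to0$;

(iii) $\|m_0^N-J_0^M\otimes m_0^{N-M}\|_1\to0$.

*Proof.* (i) The probability is at most $\mathbb Ee^{Q/2}$, the Hellinger affinity of $J_0^N$ and its transpose. For one coordinate, both covariance matrices have determinant $2\delta$, and their average has determinant $2\delta+\delta^2\kappa^2$. Hence the affinity equals $(1+\delta\kappa^2/2)^{-N/2}$.

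(ii) The variable $\zeta=-\langle u,\xi\rangle/|u|$ is standard normal and independent of $u$. Expanding,
$$Q=a\kappa\sqrt{2\delta}\,|u|\,\zeta-\kappa^2\delta|u|^2-\kappa\delta\big(|\xi|^2-|u|^2\big).$$
Since $2N\delta\kappa^2\to\sigma^2$ and $\kappa\delta\sqrt N\to0$, the difference $Q-(\sigma\zeta-\sigma^2/2)$ tends to $0$ in probability. Finally, $\mathbb E[1\wedge e^{\sigma\zeta-\sigma^2/2}]=\alpha$.

(iii) The distance is at most $\|J_0^M-(J_0^M)^\top\|_1=2\,\mathbb E(1-e^Q)^+$, with $Q$ computed in dimension $M$. In fixed dimension, $Q\to0$ in probability. ∎

Let $\gamma$ be the law of an infinite sequence of independent standard normals. We regard a function on $\mathbb R^N$ as a function of the first $N$ terms of the sequence.

**Lemma 2.** *Let $g_N:\mathbb R^N\to\mathbb R$ converge to $g$ in $L^1(\gamma)$. Let $H_N$ be measures on $\mathbb R^N\times\mathbb R^N$ with both marginals at most $\gamma_N$, such that $y_j-u_j\to0$ in $H_N$-measure for each $j$. Then $\int|g_N(y)-g_N(u)|\,dH_N\to0$.*

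*Proof.* The claim is clear for a fixed bounded Lipschitz function $\tilde g$ of finitely many coordinates. Replacing $g_N$ by $\tilde g$ costs at most $2\|g_N-\tilde g\|_{L^1(\gamma)}$, and such functions are dense. ∎

The lemma applies to $m_0^N$ when $\delta\to0$. We also record that if $L$ is the density of $\mathrm N(x+d,2\delta I)$ with respect to $\mathrm N(x,2\delta I)$, then under the latter law
$$\mathbb E L^p=\exp\big(p(p-1)|d|^2/(4\delta)\big),\qquad p\in\mathbb R. \tag{5}$$

## 3 Infinite Dimensional Target Measure

Let $\mathcal C$ have an orthonormal eigenbasis $\{\varphi_j\}$ with eigenvalues $\lambda_j^2>0$. Fix $s\ge0$ with $\sum_jj^{2s}\lambda_j^2<\infty$. Then $\pi_0$ is carried by the Hilbert space $\mathcal H^s$ with norm $\|x\|_s^2=\sum_jj^{2s}\langle x,\varphi_j\rangle^2$. We need no rate of decay for the eigenvalues.

We identify $x=\sum_j\lambda_ju_j\varphi_j$ with the sequence $u$, so that $\pi_0$ becomes $\gamma$. We write $\|u\|=\|x\|_s$, and $|u|=(\sum_ju_j^2)^{1/2}$ for the Cameron–Martin norm. Let $P^M$ be the projection onto the first $M$ coordinates, and $P^{>M}=I-P^M$. Then
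$$\|P^{>M}u\|^2\le\epsilon_M|u|^2,\qquad \epsilon_M=\sum_{j>M}j^{2s}\lambda_j^2\longrightarrow0 .$$

### 3.1 Change of Measure

**Assumptions 3.** *The potential is $\Psi=V+G$, where:*

1. *$V:\mathcal H^s\to(-\infty,\infty]$ is convex and lower semicontinuous, and $\pi_0(V<\infty)>0$;*
2. *$G$ is lower semicontinuous, is continuous at $\pi_0$-almost every point, and satisfies $0\le G(u)\le K_0e^{K_0\|u\|}$ for some $K_0\ge1$.*

The potentials of Pillai (2024) are included with $G=0$. So are the TV–Gaussian priors of Yao, Hu and Li (2016), and closed convex constraints of positive prior probability. The term $G$ can be a nonlinear data misfit.

As an extreme example, let $V=0$ on the set $\{u: u_j^2\le2\log(j+2)+4\log\log(j+2)\ \text{for all } j\}$ and $V=\infty$ elsewhere. This set has positive measure. By the second Borel–Cantelli lemma, almost all of its points are at Cameron–Martin distance zero from its complement.

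Since $V$ has a continuous affine minorant,
$$\Psi(u)\ge V(u)\ge-K(1+\|u\|). \tag{6}$$
We localize using the lower semicontinuous convex function
$$\Gamma(u)=V^+(u)+e^{K_0\|u\|}.$$
The potential $\Psi$ is bounded on each convex set $\{\Gamma\le R\}$.

### 3.2 Finite Dimensional Approximation

Identify $X^N=\mathrm{span}\{\varphi_1,\dots,\varphi_N\}$ with $\mathbb R^N$. Put
$$\rho=e^{-\Psi}/Z,\qquad \rho_N=e^{-\Psi\circ P^N}/Z_N,\qquad \pi=\rho\,\gamma,\qquad \pi^N=\rho_N\gamma_N,$$
where $Z$ and $Z_N$ are normalizing constants. Although $V$ need not be continuous anywhere in its domain, this approximation is consistent.

**Lemma 4.** (i) *If $F:\mathcal H^s\to(-\infty,\infty]$ is convex and lower semicontinuous, then $F(P^Nu)\to F(u)$ for $\gamma$-almost every $u$.*

(ii) *We have $Z_N\to Z\in(0,\infty)$, and $\rho_N\to\rho$ almost surely and in $L^p(\gamma)$ for every $p<\infty$. For large $N$, we have $\int\Gamma^pd\pi^N\le K_p$, and $K_R^{-1}\le\rho_N\le K_R$ on $\mathbb R^N\cap\{\Gamma\le R\}$.*

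*Proof.* (i) Lower semicontinuity gives $\liminf F(P^Nu)\ge F(u)$. For rational $q$, let $C=\{F\le q\}$. By Lévy's zero–one law, for almost every $u\in C$,
$$\gamma\{u':P^Nu+P^{>N}u'\in C\}\to1 .$$
Once this probability exceeds $1/2$, the symmetry of $\gamma$ yields a $u'$ with both points $P^Nu\pm P^{>N}u'$ in $C$. By convexity, $P^Nu\in C$. Hence $\limsup F(P^Nu)\le F(u)$ almost surely.

(ii) By (i) and the assumption on $G$, $\Psi(P^Nu)\to\Psi(u)$ almost surely. By (6), $e^{-\Psi(P^Nu)}\le e^{K(1+\|u\|)}$, which lies in every $L^p(\gamma)$ by Fernique's theorem. Dominated convergence gives the limits. The moment bound follows because $(V^+)^pe^{-V}$ is bounded. The last claim holds because $\Psi$ is bounded on $\{\Gamma\le R\}$. ∎

In particular $\pi^N\Rightarrow\pi$. Fix a point $u^\circ$ with finitely many nonzero coordinates and $V(u^\circ)<\infty$; one exists by (i). From now on, $N$ is large enough that $u^\circ\in\mathbb R^N$ and the bounds in (ii) hold.

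## 4 The proximal MALA in Hilbert space

### 4.1 The Proximal-MALA Algorithm

We consider a family of algorithms indexed by $\theta\ge0$. All minimizations are over $X^N$.

For $\theta=0$ we use the proposal of Pillai (2024), with the proximal map taken in the norm $\|\cdot\|_s$:
$$y=(1-\delta)x+\mathcal C\big(\mathrm{Prox}^\delta_\Psi(x)-x\big)+\sqrt{2\delta}\,\mathcal C^{1/2}\xi^N,\qquad \xi^N=\sum_{j\le N}\xi_j\varphi_j .$$

For $\theta>0$ we use Pereyra's proposal (3) in the coordinates $u$, with the norm $|\cdot|$, the full potential $U(u)=\frac12|u|^2+\Psi(u)$, and $\lambda=\theta\delta$.

Minimizers exist by (6) and lower semicontinuity. If they are not unique, take any Borel selection. In both cases we write the proposal in the coordinates $u$ as
$$y=au+r^N(u)+\sqrt{2\delta}\,\xi, \tag{7}$$
with $a$ as in Section 2. This defines the remainder $r^N$.

### 4.2 Time evolution of the proximal MALA chain

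Let $\mathsf T_N$ be the Metropolis–Hastings kernel with proposal (7) and target $\pi^N$. States with $\Psi=\infty$ are never visited, and we declare them absorbing. Let $J^N$ be the law of $(u,y)$ when $u\sim\pi^N$. Accepted moves are described by the symmetric measure
$$m^N=J^N\wedge(J^N)^\top .$$
Its marginal is $\alpha^N(u)\pi^N(du)$, where $\alpha^N(u)$ is the acceptance probability at $u$. Its total mass $\bar\alpha^N$ is the mean acceptance probability. The operator $\mathsf T_N$ is self-adjoint on $L^2(\pi^N)$, and its rescaled Dirichlet form is
$$\mathcal E^N(f)=\frac1\delta\langle f,(I-\mathsf T_N)f\rangle_{L^2(\pi^N)}=\frac1{2\delta}\int\big(f(y)-f(u)\big)^2dm^N .$$

## 5 Main Result

We first define the limit. Let $\mathcal F$ consist of the bounded $C^1$ functions of finitely many coordinates that have bounded gradient. Set
$$\mathcal E(f)=\int|\nabla f|^2d\pi,\qquad f\in\mathcal F,$$
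where the gradient is taken in the coordinates $u$.

For $M\ge1$, write $u=(v,w)$ with $v=P^Mu$ and $w=P^{>M}u$. Let $O_w\subset\mathbb R^M$ be the interior of the convex set $\{V(\cdot,w)<\infty\}$. It differs from that set by a Lebesgue null set, and $\Psi(\cdot,w)$ is locally bounded on it. We say that $f\in L^2(\pi)$ has *weak gradient* $D\in L^2(\pi;\ell^2)$ if, for every $M$ and almost every $w$, the distributional gradient of $f(\cdot,w)$ on $O_w$ is $P^MD(\cdot,w)$.

Weak gradients are unique. They are also preserved when $f$ and $D$ converge in $L^2(\pi)$, since a subsequence then converges in $L^2_{\rm loc}(O_w)$ for almost every $w$. Hence $\mathcal E$ is closable. Let $(\mathcal E,\mathcal D)$ be its closure and $\mathcal L$ its generator.

The *Langevin diffusion of $\pi$* is the stationary Markov process $z$ with continuous paths in $\mathcal H^s$ and semigroup $e^{t\mathcal L}$. Its existence is part of the proof below. To start it from $\nu\ll\pi$, we weight its law by $\frac{d\nu}{d\pi}(z(0))$.

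**Theorem 5 (Diffusion limit).** *Let Assumptions 3 hold, let $\theta\ge0$, and suppose that $N^{1/3}\delta_N\to\ell\in[0,\infty]$. Let the initial laws $\nu^N$ converge weakly in $\mathcal H^s$ to $\nu$, and have uniformly integrable densities with respect to $\pi^N$; for example, $\nu^N=\pi^N$. Then $\nu\ll\pi$ and, for every $T>0$,*
$$z^N\Longrightarrow z\big(h(\ell)\,\cdot\big)\quad\text{in }C([0,T];\mathcal H^s),$$
*where $z$ is the Langevin diffusion of $\pi$ started from $\nu$, and $h$ is given by (4).*

*If $0<\ell<\infty$, then $\bar\alpha^N\to\alpha(\ell)$. The speed $h$ is maximal when $\alpha(\ell)=0.574$, to three decimals. Its maximum is $(1+2\theta)^{-2/3}$ times the maximum for $\theta=0$.*

For the second result, let $k_N(\delta,\beta,\varepsilon)$ be the least $k$ such that $\|\nu\mathsf T_N^k-\pi^N\|_{\rm TV}\le\varepsilon$ for all probability measures $\nu\le\beta\pi^N$.

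**Theorem 6 (Mixing time).** *Let Assumptions 3 hold and let $\theta\ge0$. In the critical regime, for every $\beta\ge1$ and $\varepsilon>0$,*
$$\limsup_{N\to\infty}N^{-1/3}k_N(\delta_N,\beta,\varepsilon)<\infty .$$
*Conversely,*
$$\liminf_{N\to\infty}N^{-1/3}\inf_{0<\delta\le1}k_N(\delta,2,\tfrac14)>0 .$$

**Remark 7.** Suppose that $\Psi$ is $C^1$ with a polynomially bounded derivative. For $f\in C_c^2(\mathbb R^M)$, Gaussian integration by parts gives $\mathcal Lf=\sum_j\big(\partial_j^2f-(u_j+\partial_j\Psi)\partial_jf\big)$. Thus $z$ solves the martingale problem for the equation which, in the original coordinates, reads
$$dz=-\big(z+\mathcal C\nabla\Psi(z)\big)dt+\sqrt2\,dW,$$
with $W$ a Brownian motion of covariance $\mathcal C$. Under the assumptions of Pillai (2024) the drift is Lipschitz and the solution is unique. So Theorem 5 contains the main theorem of that paper.

### 5.1 Proof Strategy

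Lemma 8 bounds the remainder $r^N$. Lemmas 9 and 10 then compare $m^N$ with its Gaussian counterpart and give $\mathcal E^N(f)\to\alpha\mathcal E(f)$ for $f\in\mathcal F$. Lemmas 11 and 12 give the matching lower bound for arbitrary bounded sequences of functions, which rules out barriers. Together these imply convergence of the semigroups (Proposition 13). Lemma 14 provides tightness and handles non-critical step sizes. Lemma 15 is the functional inequality behind Theorem 6.

## 6 Proof of the Main Result

**Proof of Theorem 5.** *Stationary start, $0<\ell<\infty$.* Lemma 14 and linear interpolation give
$$\mathbb E\|z^N(t)-z^N(t')\|^4\lesssim|t-t'|^2,\qquad \mathbb E\sup_{t\le T}\|P^{>M}z^N(t)\|^4\lesssim\epsilon_M^2 .$$
For the second bound we also use $\int\|P^{>M}u\|^4d\pi^N\lesssim\epsilon_M^2$, which follows from Cauchy–Schwarz and Lemma 4. By Kolmogorov's criterion, $P^Mz^N$ is tight for each $M$. The second bound then makes $z^N$ tight in $C([0,T];\mathcal H^s)$.

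Take $t_1<\dots<t_n$ and $g_1,\dots,g_n\in\mathcal F$, and put $k_i=\lfloor N^{1/3}t_i\rfloor$. By repeated use of Proposition 13, the functions
$$F_N(u)=\mathbb E\Big[\prod_ig_i(x^{k_i,N})\,\Big|\,x^{0,N}=u\Big]$$
converge boundedly in $L^2(\pi)$ to
$$F=e^{t_1h\mathcal L}\big(g_1\,e^{(t_2-t_1)h\mathcal L}(g_2\cdots)\big),\qquad h=h(\ell).$$
Interpolation errors vanish by the first moment bound. This identifies every limit point of $z^N$, and proves both the existence of $z$ and the convergence.

*Stationary start, $\ell\in\{0,\infty\}$.* Lemma 14 gives $\mathbb E\sup_{t\le T}\|z^N(t)-z^N(0)\|^4\to0$, as required.

*General start.* By uniform integrability, there are numbers $\eta_R\to0$ such that, for all measurable $g$ with $0\le g\le1$,
$$\int g\,d\nu^N\le R\int g\,d\pi^N+\eta_R. \tag{8}$$
The same inequality holds between the two path laws. Hence tightness, and the conclusion for $\ell\in\{0,\infty\}$, carry over from the stationary case. Passing to the limit gives (8) for $\nu$ and $\pi$, first for continuous $g$ and then for Borel $g$. Thus $\nu\ll\pi$. Approximate $F$ in $L^1(\pi)$ by uniformly bounded functions from $\mathcal F$. Then (8) and weak convergence give $\int F_N\,d\nu^N\to\int F\,d\nu$.

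*Optimization.* Lemma 9 gives $\bar\alpha^N\to\alpha$. By (4),
$$h=2^{4/3}(1+2\theta)^{-2/3}\sigma^{2/3}\Phi(-\sigma/2).$$
This function of $\sigma$ is maximal when $2\Phi(-\sigma/2)=0.574$ (Roberts and Rosenthal, 1998, Theorem 2). ∎

**Proof of Theorem 6.** Let $f=\beta^{-1}d\nu/d\pi^N\in[0,1]$. By reversibility,
$$\|\nu\mathsf T_N^k-\pi^N\|_{\rm TV}\le\tfrac\beta2\,\mathrm{Var}_{\pi^N}(\mathsf T_N^kf)^{1/2}.$$
Write $\mathsf T_N^kf=g_++g_-$, where $g_\pm=\frac12(I\pm\mathsf T_N)\mathsf T_N^kf$. Both functions are bounded by $1$. The spectral theorem gives
$$\langle g_\pm,(I\mp\mathsf T_N)g_\pm\rangle\le\sup_{|x|\le1}(1-x^2)x^{2k}\le1/k .$$
Thus $\mathcal E^N(g_+)\le1/(k\delta)$. For $g_-$, keeping only rejected moves of the stationary chain gives
$$\frac1k\ge\frac12\,\mathbb E\big(g_-(x^{0,N})+g_-(x^{1,N})\big)^2\ge2\int(1-\alpha^N)\,g_-^2\,d\pi^N .$$
Take $k=\lceil S/\delta\rceil$ with $S$ fixed. Since $\alpha<1$, Lemma 9 gives $\int g_-^2d\pi^N\to0$, uniformly in $f$. Applying Lemma 15 to $g_+$, for any $\varepsilon'>0$,
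$$\mathrm{Var}_{\pi^N}(\mathsf T_N^kf)\le2K_{\varepsilon'}S^{-1/2}+2\varepsilon'+o(1),$$
uniformly in $f$. Choosing $\varepsilon'$ small and then $S$ large proves the upper bound.

For the lower bound, let $c_N$ be a median of the coordinate $u_1$ under $\pi^N$, and let $\nu=\pi^N(\cdot\mid u_1\le c_N)\le2\pi^N$. Suppose the distance after $k$ steps is at most $1/4$. Then the stationary chain $\{u^k\}$ satisfies $\mathbb P(u_1^0\le c_N<u_1^k)\ge1/8$. By Lemmas 4 and 14, for any $\eta>0$ this probability is at most
$$\pi^N(|u_1-c_N|\le\eta)+\eta^{-4}\,\mathbb E|u_1^k-u_1^0|^4\lesssim\eta^{1/2}+\eta^{-4}k^2N^{-2/3}.$$
A small fixed $\eta$ gives $k\ge cN^{1/3}$, uniformly in $\delta$. ∎

## 7 Key Estimates

We use the following classical facts. Let $\mu$ be a probability measure on $\mathbb R^n$ with density proportional to $\exp(-|v|^2/(2t)-U(v))$, where $U$ is convex and may take the value $+\infty$.

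- **(BL)** (Brascamp and Lieb, 1976.) If $f\in L^2(\mu)$ is weakly differentiable in the interior of the support, then $\mathrm{Var}_\mu f\le t\int|\nabla f|^2d\mu$. Applying this to $X$ and $X^2$, where $X$ is a centered linear function with unit gradient, gives $\mathbb EX^2\le t$ and $\mathbb EX^4\le5t^2$.
- **(Ch)** (Bakry and Ledoux, 1996.) If $t=1$ and $U$ is smooth, then $\mu$ satisfies the Gaussian isoperimetric inequality. In particular, $\int|f-\mathrm{med}f|\,d\mu\le2\int|\nabla f|\,d\mu$ for bounded smooth $f$.
- **(P)** (Prékopa, 1973.) Marginals of log-concave functions are log-concave.

### 7.1 Estimates involving proximal functions and the remainder term

**Lemma 8.** *For $u\in\mathbb R^N$, we have $|r^N(u)|^2\lesssim\delta\,\Gamma(u)$. If $\delta\to0$, then $|r^N(P^Nu)|^2/\delta\to0$ for $\pi$-almost every $u$.*

*Proof.* Let $\|\cdot\|_*$ be the norm used in the proximal map, so that $\|\cdot\|\lesssim\|\cdot\|_*$. In both algorithms the proximal point $\hat u$ minimizes $\Psi+\|\cdot-\bar u\|_*^2/(2\tau)$, for some centre $\bar u$ and some $\tau\asymp\delta$. We specify these together with a comparison point $\tilde u$.

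- If $\theta=0$, take $\tau=\delta$ and $\bar u=\tilde u=u$. Here $r^N_j=\lambda_j^2(\hat u_j-u_j)$.
- If $\theta>0$, completing the square gives $\tau=\lambda/(1+\lambda)$, $\bar u=(1-\tau)u$ and $r^N=(\hat u-\bar u)/\theta$. Take $\tilde u=(1-\tau)u+\tau u^\circ$.

In both cases $|r^N|\lesssim\|\hat u-\bar u\|_*$. Comparing $\hat u$ with $\tilde u$ yields
$$\frac{\|\hat u-\bar u\|_*^2}{2\tau}\le\Psi(\tilde u)-\Psi(\hat u)+\frac\tau2\|u^\circ\|_*^2. \tag{9}$$
We have $\Psi(\tilde u)\lesssim\Gamma(\tilde u)\lesssim\Gamma(u)$, by convexity of $\Gamma$. By (6), $-\Psi(\hat u)\lesssim1+\|u\|+\|\hat u-\bar u\|_*$. Solving the resulting quadratic inequality gives $\|\hat u-\bar u\|_*^2\lesssim\delta\Gamma(u)$.

Now apply this at $P^Nu$. For $\pi$-almost every $u$, Lemma 4 gives $V(P^Nu)\to V(u)<\infty$, and $G$ is continuous at $u$. Therefore $\bar u$, $\tilde u$ and $\hat u$ all converge to $u$ in $\mathcal H^s$. Convexity of $V$ gives $\limsup\Psi(\tilde u)\le\Psi(u)$. Lower semicontinuity gives $\liminf\Psi(\hat u)\ge\Psi(u)$. So the left side of (9) tends to zero. ∎

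Nothing else about $r^N$ is used below. The theorems therefore hold for any proposal (7) that satisfies Lemma 8.

Since $y-u=(a-1)u+r^N(u)+\sqrt{2\delta}\,\xi$ and $|a-1|\le\delta$, Lemmas 4 and 8 and Gaussian moment bounds give
$$\int\|P^{>M}(y-u)\|^p\,dJ^N\le K_p(\delta\epsilon_M)^{p/2},\qquad M\ge0,\ p\ge2. \tag{10}$$
Also, $J^N=\rho_N(u)L(u,y)J_0^N$, where $L$ is the likelihood ratio in (5) with $d=r^N(u)$.

### 7.2 Gaussian approximation of the accepted moves

**Lemma 9.** *In the critical regime, for every fixed $M\ge0$,*
$$\big\|m^N-\rho_N(u)\,J_0^M\otimes m_0^{N-M}\big\|_1\to0 .$$
*Moreover, $\int|\alpha^N-\alpha|\,d\pi^N\to0$.*

*Proof.* By Lemmas 4 and 8,
$$\|J^N-\rho_N(u)J_0^N\|_1\le\int\min\big(2,|r^N|/\sqrt\delta\big)\,\rho_N\,d\gamma\to0 .$$
So $m^N$ is within $o(1)$ of $\big(\rho_N(u)J_0^N\big)\wedge\big(\rho_N(y)(J_0^N)^\top\big)$. This measure lies between $\min(\rho_N(u),\rho_N(y))\,m_0^N$ and $\max(\rho_N(u),\rho_N(y))\,m_0^N$. Lemma 2 now proves the case $M=0$.

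The general case follows from Lemma 1(iii), because both measures there are at most $J_0^N$ and $\rho_N$ is bounded in $L^2(\gamma)$. For the last claim, take marginals and use Lemma 1(ii). ∎

### 7.3 Noise approximation

Fix $M$ and put $X=P^M(y-u)/\sqrt{2\delta}$. By (10), each moment of $X$ under $m^N$ is bounded in $N$.

**Lemma 10.** *In the critical regime, let $b_N:\mathbb R^N\to\mathbb R^M$ be uniformly bounded and converge in $\gamma$-probability to $b$. Then*
$$\int\langle b_N(u),X\rangle^2dm^N\to\alpha\int|b|^2d\pi .$$
*Consequently, $\mathcal E^N(f)\to\alpha\mathcal E(f)$ for every $f\in\mathcal F$.*

*Proof.* The fourth moment of $X$ is bounded under both measures in Lemma 9. So we may replace $m^N$ by the second one, at cost $o(1)$. The integral then equals
$$\int\Big(|b_N|^2+\frac{(1-a)^2}{2\delta}\langle b_N,v\rangle^2\Big)\,\alpha_0^{N-M}(w)\,\rho_N\,d\gamma .$$
This has the stated limit by Lemmas 1 and 4.

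If $f\in\mathcal F$ depends on $M$ coordinates, the difference $(f(y)-f(u))/\sqrt{2\delta}-\langle\nabla f(u),X\rangle$ tends to $0$ in $m^N$-measure. It is bounded by $K|X|$, so its $L^2(m^N)$ norm tends to $0$. Now take $b_N=\nabla f$. ∎

### 7.4 Lower bound for the Dirichlet forms

**Lemma 11.** *If $f$ is bounded and has weak gradient $D$, then $f\in\mathcal D$ and $\mathcal E(f)=\int|D|^2d\pi$.*

*Proof.* Assume $|f|\le1$. The cutoff $\min(1,(R-\|u\|)^+)$ has a weak gradient that is bounded by $\sqrt{\epsilon_0}$ and vanishes when $\|u\|<R-1$. Multiplying by it and letting $R\to\infty$, we may assume that $f$ and $D$ vanish outside a ball.

Let $\varrho=e^{-V}$ and $\mu=\varrho\gamma$. Since $G$ is bounded on balls, $E=\int|D|^2d\mu$ is finite. Since $G\ge0$, we have $\pi\lesssim\mu$. It suffices to approximate $f$ in $L^2(\mu)$ by functions $F\in\mathcal F$ with $\int|\nabla F|^2d\mu$ bounded. The Banach–Saks theorem then gives $f\in\mathcal D$, and uniqueness of weak gradients gives the formula for $\mathcal E(f)$.

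*Choice of a section.* For $g\in L^1(\gamma)$, put $g^w(u)=g(P^Mu,w)$. Then
$$\int\|g^w-g\|_{L^1(\gamma)}\,\gamma(dw)\to0\qquad(M\to\infty).$$
Indeed, the left side is at most $2\|g\|_{L^1}$, and it eventually vanishes if $g$ depends on finitely many coordinates.

Fix a small $t>0$. Choose $M$ and $w$ such that $\|g^w-g\|_{L^1}\le t$ for each of $g=\varrho,\ f\varrho,\ f^2\varrho,\ |D|^2\varrho$, and such that $f^w$ has gradient $P^MD^w$ on $O_w$. The measure $\mu^w=\varrho^w\gamma_M$ is finite, nonzero and log-concave.

*Smoothing.* Let $\mu_y$ be the probability measure proportional to $e^{-|v-y|^2/(2t)}\mu^w(dv)$. Define
$$\hat f(y)=\int f^w d\mu_y,\qquad F(v)=\mathbb E\,\hat f(v+\sqrt t\,\xi).$$
Then $\nabla\hat f(y)=t^{-1}\mathrm{Cov}_{\mu_y}(f^w,v)$. By Cauchy–Schwarz and (BL),
$$|\nabla\hat f(y)|^2\le t^{-1}\mathrm{Var}_{\mu_y}(f^w)\le\min\Big(t^{-1},\int|D^w|^2d\mu_y\Big).$$
In particular, $F\in\mathcal F$, $|F|\le1$ and $|\nabla F|^2\le1/t$.

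If $v$ has law proportional to $\mu^w$, then $\mu_y$ is its conditional law given $v+\sqrt t\,\xi=y$. Jensen's inequality and the last display therefore give
$$\int|\nabla F|^2d\mu^w\le\int|D^w|^2d\mu^w\le E+t,\qquad \int(F-f^w)^2d\mu^w\le t(E+t).$$
By the choice of $w$,
$$\int|\nabla F|^2d\mu\le E+t+1,\qquad \int(F-f)^2d\mu\le t(E+t)+4t .$$
Let $t\to0$. ∎

**Lemma 12.** *In the critical regime, let $f_N:\mathbb R^N\to\mathbb R$ be uniformly bounded. Suppose that, along a subsequence, $f_N\to f$ weak-$*$ in $L^\infty(\gamma)$ and $\mathcal E^N(f_N)\to E<\infty$. Then $f\in\mathcal D$ and $\alpha\,\mathcal E(f)\le E$.*

*Proof.* **Step 1: a candidate gradient.** Put $\Delta_N=(f_N(y)-f_N(u))/\sqrt{2\delta}$, and define
$$\Lambda_N(b)=\int\Delta_N\,\langle b(u),X\rangle\,dm^N .$$
For $b_N\to b$ as in Lemma 10, Cauchy–Schwarz gives
$$\limsup|\Lambda_N(b_N)|\le\sqrt{\alpha E}\,\|b\|_{L^2(\pi)}.$$
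Take a countable dense rational subspace of $L^2(\pi;\ell^2)$ whose members have finitely many nonzero components, each in $\mathcal F$. Pass to a further subsequence along which $\Lambda_N$ converges on this subspace. The Riesz theorem and the last bound give a $D\in L^2(\pi;\ell^2)$ such that
$$\alpha\int|D|^2d\pi\le E,\qquad \Lambda_N(b_N)\to\alpha\int\langle b,D\rangle\,d\pi, \tag{11}$$
for every $M$ and every sequence $b_N\to b$ as in Lemma 10. By Lemma 11, it remains to show that $D$ is the weak gradient of $f$.

**Step 2: a symmetric test measure.** Fix $M$, an integer $R$, a closed box $B\subset\mathbb R^M$ with rational vertices, and a nonnegative $\eta\in C_c^\infty(\mathrm{int}\,B)$. Fix also a Borel set $A$ that depends on finitely many coordinates of $w$. Let $\Gamma_B(w)$ be the maximum of $\Gamma(v,w)$ over the vertices $v$ of $B$, and put
$$\chi(w)=1_A(w)\min\big(1,(R-\Gamma_B(w))^+\big).$$
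By convexity, $\Gamma\le R$ on $B\times\{\chi>0\}$. By Lemma 4(i), $\chi(P^Nw)\to\chi(w)$ almost surely.

Write $u=(v,w)$ and $y=(v',w')$ for points of $\mathbb R^N$, and let $\phi$ be the density of $\mathrm N(0,2\delta I_M)$. Define
$$S_N=\eta(v)\eta(v')\phi(v'-v)\,dv\,dv'\ \otimes\ \chi(w)\chi(w')\,m_0^{N-M}(dw,dw'),$$
$$b_N(u)=\frac{\eta(v)^2\chi(w)^2}{\gamma_M(v)\,\rho_N(u)},$$
with $b_N=0$ where the numerator vanishes. The measure $S_N$ is symmetric. By Lemma 4, the functions $b_N$ are uniformly bounded and converge almost surely to $\eta^2\chi^2/(\gamma_M\rho)$. We claim that $S_N$ has a density $\omega_N$ with respect to $m^N$, and that
$$\int\omega_N^3\,dm^N\lesssim1,\qquad \int|\omega_N-b_N(u)|\,dm^N\to0. \tag{12}$$

On $B\times B$ we have $\big||v'-av|^2-|v'-v|^2\big|\lesssim\delta$. So the density of $m_0^M$ there is at least $c\,\phi(v'-v)$. Since $m_0^N\ge m_0^M\otimes m_0^{N-M}$, it follows that $S_N\lesssim m_0^N$. Moreover, $S_N$ is carried by the set where $\Gamma(u)\le R$ and $\Gamma(y)\le R$. On that set,
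$$m^N\ge c\,\min\big(L(u,y),L(y,u)\big)\,m_0^N .$$
Thus $\omega_N$ exists. Symmetry, (5) and Lemma 8 give
$$\int\omega_N^3\,dm^N=\int\omega_N^2\,dS_N\lesssim\int_{\{\Gamma(u)\le R\}}L^{-2}\,dJ_0^N\lesssim1 .$$

For the second part of (12), Lemma 9 shows that $b_N(u)\,m^N$ is within $o(1)$ of
$$\eta(v)^2\phi(v'-av)\,dv\,dv'\ \otimes\ \chi(w)^2\,m_0^{N-M}.$$
Three substitutions turn this into $S_N$, each at cost $o(1)$ in $\|\cdot\|_1$. We replace $av$ by $v$, since $|av-v|\lesssim\delta=o(\sqrt\delta)$ on $B$. We replace one factor $\eta(v)$ by $\eta(v')$, by uniform continuity. Finally, we replace one factor $\chi(w)$ by $\chi(w')$, by Lemma 2. This proves (12).

**Step 3: integration by parts.** Fix $j\le M$. By (12) and interpolation, $\omega_N-b_N$ tends to $0$ in $L^{5/2}(m^N)$. Hölder's inequality then gives $\int X_j^2(\omega_N-b_N)^2dm^N\to0$. By Cauchy–Schwarz and (11),
$$\int\Delta_NX_j\,dS_N=\Lambda_N(b_Ne_j)+o(1)\to\alpha\iint D_j\,\eta^2\chi^2\,dv\,\gamma(dw). \tag{13}$$

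We now compute the left side directly. By symmetry, it equals $-\delta^{-1}\int f_N(u)(v'_j-v_j)\,dS_N$. Gaussian integration by parts gives
$$\frac1\delta\int\eta(v')(v_j'-v_j)\phi(v'-v)\,dv'=2\,\mathbb E\,\partial_j\eta(v+\sqrt{2\delta}\,\xi)\to2\,\partial_j\eta(v),$$
uniformly in $v$. By Lemmas 1(ii) and 2, the first marginal of $\chi(w)\chi(w')m_0^{N-M}$ has a density converging to $\alpha\chi^2$ in $L^1(\gamma)$. So the left side of (13) also converges to $-\alpha\iint f\,\partial_j(\eta^2)\chi^2\,dv\,\gamma(dw)$. Hence, for $\psi=\eta^2$,
$$\int\chi(w)^2\int_B\big(f\,\partial_j\psi+D_j\psi\big)\,dv\ \gamma(dw)=0 .$$

This extends to every $\psi\in C_c^\infty(\mathrm{int}\,B)$. Indeed, if $|\psi|\le1$ and $\eta\ge0$ equals $1$ on the support of $\psi$, then $4\psi=(\eta+\psi)^2-(\eta-\psi)^2$ with $\eta\pm\psi\ge0$.

Since $A$ is arbitrary, the inner integral vanishes for almost every $w$ with $\Gamma_B(w)<R$. Let $B$ and $R$ vary, and let $\psi$ range over a countable $C^1$-dense family. Every rational box $B\subset O_w$ has $\Gamma_B(w)<\infty$. Thus $D$ is the weak gradient of $f$. ∎

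### 7.5 Convergence of the semigroups

Write $g_N\rightsquigarrow g$ if the functions $g_N$ on $\mathbb R^N$ are uniformly bounded and converge to $g$ in $L^2(\pi)$. By Lemma 4, integrals of uniformly bounded functions against $\rho_N\gamma$ and against $\pi$ differ by $o(1)$.

**Proposition 13.** *In the critical regime, if $g_N\rightsquigarrow g$ and $k_N\delta\to t\in[0,\infty)$, then $\mathsf T_N^{k_N}g_N\rightsquigarrow e^{t\alpha\mathcal L}g$.*

*Proof.* Let $A_N=(I-\mathsf T_N)/\delta$. The resolvent $(I+A_N)^{-1}$ is an average of powers of $\mathsf T_N$, so it contracts the supremum norm and the $L^2(\pi^N)$ norm.

Take $g\in\mathcal F$. The functions $f_N=(I+A_N)^{-1}g$ and $f_*=(I-\alpha\mathcal L)^{-1}g$ minimize, respectively,
$$\mathcal I_N(f)=\mathcal E^N(f)+\int(f^2-2fg)\,d\pi^N,\qquad \mathcal I(f)=\alpha\mathcal E(f)+\int(f^2-2fg)\,d\pi .$$
The $f_N$ are uniformly bounded, and so is $\mathcal E^N(f_N)\le\int f_Ng\,d\pi^N$. Weak-$*$ compactness and Lemma 12 give $\liminf\mathcal I_N(f_N)\ge\mathcal I(f_*)$. For $F\in\mathcal F$, Lemma 10 then gives
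$$\limsup\int(F-f_N)^2d\pi^N\le\limsup\big(\mathcal I_N(F)-\mathcal I_N(f_N)\big)\le\mathcal I(F)-\mathcal I(f_*).$$
Letting $F\to f_*$ in $\mathcal D$ shows that $f_N\rightsquigarrow f_*$.

By contractivity and density, $g_N\rightsquigarrow g$ implies $(I+A_N)^{-1}g_N\rightsquigarrow(I-\alpha\mathcal L)^{-1}g$. Iterating, the same holds for polynomials in the resolvent. On $[0,\infty)$, the function $e^{-tx}$ is a uniform limit of polynomials in $(1+x)^{-1}$. Hence $e^{-tA_N}g_N\rightsquigarrow e^{t\alpha\mathcal L}g$.

Finally, $\mathsf T_N^{k_N}=(I-\delta A_N)^{k_N}$. The functions $(1-\delta x)^{k_N}$ are bounded by $1$ on the spectrum of $A_N$ and converge locally uniformly to $e^{-tx}$. For $g\in\mathcal F$, the spectral measure of $g$ gives mass at most $\mathcal E^N(g)/R\lesssim1/R$ to $(R,\infty)$. So $\|(\mathsf T_N^{k_N}-e^{-tA_N})g\|_{L^2(\pi^N)}\to0$. Contractivity and density finish the proof. ∎

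### 7.6 A maximal inequality for all step sizes

**Lemma 14.** *Let $\{u^k\}$ be the stationary chain, and put $\ell_N=N^{1/3}\delta$. Uniformly in $\delta\in(0,1]$, $M\ge0$ and $n\ge1$,*
$$\mathbb E\max_{k\le n}\|P^{>M}(u^k-u^0)\|^4\lesssim n^2N^{-2/3}\,\epsilon_M^2\,\min(\ell_N^2,\ell_N^{-1}).$$

*Proof.* We first bound the acceptance probability. Since $m^N$ is symmetric, $\bar\alpha^N\le2J^N(|y|\le|u|)$. Split according to whether $\Gamma(u)>R$. Cauchy–Schwarz, (5), and Lemmas 1(i), 4 and 8 give
$$\bar\alpha^N\lesssim R^{-2}+\Big(\int_{\{\Gamma(u)\le R\}}\rho_N^2L^2\,dJ_0^N\Big)^{1/2}e^{-c\ell_N^3}\lesssim R^{-2}+e^{KR-c\ell_N^3}.$$
The choice $R=c\ell_N^3/(2K)$ yields $\bar\alpha^N\lesssim\min(1,\ell_N^{-6})$. By (10) with $p=8$ and Cauchy–Schwarz,
$$\mathbb E\|P^{>M}(u^1-u^0)\|^4\lesssim\delta^2\epsilon_M^2\sqrt{\bar\alpha^N}\lesssim N^{-2/3}\epsilon_M^2\min(\ell_N^2,\ell_N^{-1}). \tag{14}$$

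Let $d(u)=\mathbb E[u^1-u^0\mid u^0=u]$, and put
$$\zeta_i=u^{i+1}-u^i-d(u^i),\qquad \zeta_i'=u^i-u^{i+1}-d(u^{i+1}).$$
The $\zeta_i$ are martingale differences. By reversibility, the $\zeta_i'$ are martingale differences in reversed time. Moreover,
$$2(u^k-u^0)=\sum_{i<k}(\zeta_i-\zeta_i')+d(u^0)-d(u^k).$$
Apply $P^{>M}$. By the Burkholder–Davis–Gundy inequality in Hilbert space, the fourth moment of the maximum of each martingale sum is at most $Kn^2$ times the left side of (14). By Jensen's inequality and stationarity, the terms involving $d$ contribute at most $Kn$ times that quantity. ∎

### 7.7 A weak Poincaré inequality

**Lemma 15.** *In the critical regime, for every $\varepsilon>0$ there is a $K_\varepsilon$ such that, for all large $N$ and all $f$ with $|f|\le1$,*
$$\mathrm{Var}_{\pi^N}(f)\le K_\varepsilon\,\mathcal E^N(f)^{1/2}+\varepsilon .$$

*Proof.* Choose $R$ with $\gamma(\Gamma=R)=0$, $\gamma(\Gamma\le R)>0$ and $\sup_N\pi^N(\Gamma>R)\le\varepsilon/8$. Constants below may depend on $R$. The set
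$$\mathcal K=\{u\in\mathbb R^N:\Gamma(u)\le R,\ |u|^2\le2N\}$$
is convex. By Lemma 4 and the law of large numbers, $1_{\mathcal K}\to1_{\{\Gamma\le R\}}$ in $L^1(\gamma)$, and $\pi^N(\mathcal K^c)\le\varepsilon/8+o(1)$.

*Comparison with an Ornstein–Uhlenbeck kernel.* Put $a_*=(1-2\delta)^{1/4}$ and $t=1-a_*^2\asymp\delta$. The kernel $\mathsf P(u,\cdot)=\mathrm N(a_*u,tI)$ is $\gamma_N$-reversible, and $\mathsf P^2(u,\cdot)=\mathrm N(a_*^2u,2\delta I)$. Let $H(du,dy)=\gamma_N(du)\mathsf P^2(u,dy)$, which is symmetric.

The mean of the proposal (7) differs from $a_*^2u$ by $d=(a-a_*^2)u+r^N(u)$. On $\mathcal K$ we have $|d|^2\lesssim\delta^4N+\delta\lesssim\delta$. Let $L_*$ be the corresponding likelihood ratio, and put $\omega=\min(L_*(u,y),L_*(y,u))$. Then $m^N\ge c\,\omega H$ on $\mathcal K^2$, and $\int_{\mathcal K^2}\omega^{-3}dH\lesssim1$ by (5). Hölder's inequality gives
$$\int_{\mathcal K^2}|f(y)-f(u)|^{3/2}dH\lesssim\big(\delta\,\mathcal E^N(f)\big)^{3/4}. \tag{15}$$

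*Smoothing.* Let $q=\mathsf P1_{\mathcal K}$, and let $\mu_y$ be $\mathsf P(y,\cdot)$ conditioned on $\mathcal K$. Put
$$F(y)=\int f\,d\mu_y,\qquad S(y)=\|f-F(y)\|_{L^{3/2}(\mu_y)}.$$
The restriction of $H$ to $\mathcal K^2$ equals $\int(\mu_y\otimes\mu_y)\,q(y)^2\,\gamma_N(dy)$. So Jensen's inequality and (15) give
$$\int S\,q^2d\gamma_N\le\Big(\int S^{3/2}q^2d\gamma_N\Big)^{2/3}\lesssim\big(\delta\,\mathcal E^N(f)\big)^{1/2}.$$
We have $\nabla F(y)=(a_*/t)\,\mathrm{Cov}_{\mu_y}(f,u)$. Hölder's inequality and the moment bound in (BL) give $|\nabla F|\lesssim\delta^{-1/2}S$.

The function $q$ is smooth and positive, and it is log-concave by (P). Hence (Ch) applies to the normalization of $q^2\gamma_N$. If $c_0\in[-1,1]$ is a median of $F$ for this measure, then
$$\int|F-c_0|\,q^2d\gamma_N\lesssim\mathcal E^N(f)^{1/2}.$$

*Return to $f$.* By reversibility of $\mathsf P$,
$$\int_{\mathcal K}|f-c_0|\,\mathsf P^21_{\mathcal K}\,d\gamma_N=\int\Big(\int|f-c_0|\,d\mu_y\Big)q^2d\gamma_N\le\int\big(S+|F-c_0|\big)q^2d\gamma_N\lesssim\mathcal E^N(f)^{1/2}.$$
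By Lemma 2, $\int_{\mathcal K}(1-\mathsf P^21_{\mathcal K})\,d\gamma_N=H(\mathcal K\times\mathcal K^c)\to0$. Since $|f-c_0|\le2$ and $\rho_N\le K_R$ on $\mathcal K$,
$$\mathrm{Var}_{\pi^N}(f)\le2K_R\int_{\mathcal K}|f-c_0|\,d\gamma_N+4\pi^N(\mathcal K^c)\le K\,\mathcal E^N(f)^{1/2}+\frac\varepsilon2+o(1),$$
uniformly in $f$. ∎

## 8 Closing Comments

- The $N^{-2/3}$ scaling of Crucinio et al. (2025) is consistent with our results. In the Laplace product every new coordinate brings a kink of the same strength, and the targets are not discretizations of a fixed measure (2).
- At optimal tuning, applying the proximal map to the whole potential ($\theta=1$) gives a speed $3^{-2/3}\approx0.48$ times that obtained by applying it to $\Psi$ alone.
- The results are asymptotic for each fixed $\Psi$. We give no rate in Theorem 5, and the constants in Theorem 6 depend on $\Psi$.
- We do not treat deterministic starting points. Even for smooth $\Psi$, the transient phase of MALA can require the smaller step size $N^{-1/2}$ (Kuntz, Ottobre and Stuart, 2018).
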